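# Complexity of the p-center problem with restricted mutual communication

Claude

*Autonomous unpublished manuscript*

ABSTRACT

We consider the p-center problem with mutual communication on a general network, where objects may be placed anywhere along the edges and the data are written in binary. We show that its recognition version remains NP-complete when the communicating pairs of objects form a chain of triangles. If they form a graph of bridge-depth at most $h+1$, for a fixed $h\ge1$, an instance of length $N$ can be solved in time $N^{O(\log^h p)}$. Under the exponential time hypothesis the order of this exponent cannot be reduced. Under the same hypothesis we determine, for every minor-closed class of communication graphs, whether the problem is polynomial, NP-complete, or strictly in between.

KEY WORDS & PHRASES: *location problems, mutual communication, bridge-depth, quasi-polynomial time, exponential time hypothesis.*

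## 1. INTRODUCTION

An NP-hardness proof usually leaves open which feature of a problem causes its difficulty. KOLEN [12] proved that the p-center problem with mutual communication is NP-hard on general networks. In his instances the *communication graph*, which joins two objects when their distance enters the objective, contains large complete bipartite subgraphs. We ask how simple this graph can be made before the problem becomes easy.

If the objects are confined to vertices, dynamic programming takes polynomial time on communication graphs of bounded treewidth. In Kolen's formulation the objects may also lie inside edges, and we shall see that this changes the answer when the data are written in binary. Two families of outerplanar graphs are responsible. A *chain* consists of triangles $y_{i-1}y_i'y_i$ ($i=1,\dots,r$). A *fan* of order $f$ is a path on $f$ vertices together with one more vertex adjacent to all of them. For a minor-closed class of communication graphs there are three possibilities:

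- (a) it contains all chains, and the recognition problem is NP-complete;
- (b) it omits a chain but contains all fans, and the problem is solvable in quasi-polynomial time but, under the exponential time hypothesis, not in polynomial time;
- (c) it omits a chain and a fan, and the problem is solvable in polynomial time.

Case (b) contains an infinite hierarchy. Under the same hypothesis, the best exponent of the input length has order $\log^h p$ for the graphs of bridge-depth at most $h+1$, and order $\log p$ for the fans.

Section 2 collects the concepts and known theorems that we use. In Section 3 we formulate the problem and discuss earlier work. The lower bounds are proved in Section 4. Section 5 gives the matching algorithms and the classification.

## 2. CONCEPTS OF COMPLEXITY THEORY AND GRAPH THEORY

A running time is *quasi-polynomial* if it is $2^{(\log N)^{O(1)}}$ on inputs of length $N$. The *exponential time hypothesis* (ETH) of IMPAGLIAZZO and PATURI [11] states that, for some $c>0$, 3-SATISFIABILITY with $n$ variables cannot be solved in time $O(2^{cn})$. It implies that no NP-complete problem is solvable in quasi-polynomial time. By CHEN et al. [4], it also implies that the existence of a clique of size $K$ in a graph with $n$ vertices cannot be decided in time $\psi(K)n^{o(K)}$ for any computable $\psi$.

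A *minor* of a graph is obtained by deleting vertices and edges and contracting edges. A *bridge* is an edge on no cycle. A *tree of bridges* is a subtree all of whose edges are bridges; a single vertex qualifies. The *bridge-depth* $\mathrm{bd}(H)$ was introduced by BOUGERET, JANSEN and SAU [2]. It is zero for the empty graph and the maximum over the components for a disconnected graph. For a connected graph,
$$\mathrm{bd}(H)=1+\min_T \mathrm{bd}(H-V(T)),$$
where $T$ ranges over the trees of bridges [2, Proposition 3.2]. Thus forests have bridge-depth one, and fans have bridge-depth at most two. When the bridge-depth is bounded, a minimizing $T$ can be found in polynomial time [2, Proposition 3.7].

A *necklace* in $H$ is a sequence of disjoint connected vertex sets with at least two edges between consecutive sets. The bridge-depth is bounded by a function of the length of a longest necklace [2, Section 4]. A necklace $S_1,\dots,S_{2r}$ yields a chain of $r$ triangles as a minor. Indeed, $S_{2i-1}\cup S_{2i}$ contains a cycle meeting both sets. Contract each set onto its part of the cycle and keep one edge between consecutive cycles. Each cycle is then entered and left at different vertices, so we can shrink the cycles to triangles and contract the edges between them. Hence *a minor-closed class that omits a chain has bounded bridge-depth*.

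Finally, let $T$ be a tree with at least one edge and at most $p$ vertices, of which at most two are prescribed. The *boundary* of a subtree consists of those of its vertices that are prescribed or incident with an edge outside it. A *cluster* is a subtree with at least one edge and at most two boundary vertices. ALSTRUP et al. [1] construct in polynomial time a *top tree*, which is a binary tree of clusters of height $O(\log p)$. Its leaves are the edges of $T$ and its root is $T$. Every inner cluster is the union of its two children, which share exactly one vertex.

## 3. FORMULATION OF THE LOCATION PROBLEM

Let $G=(V,E)$ be a connected network with $m\ge1$ edges of positive length. Let $d(x,y)$ be the shortest-path distance between two points of $G$, which need not be vertices. We have to choose points $x_1,\dots,x_p$ for $p\ge 2$ objects so as to minimize the largest of the numbers $\alpha(v,j)d(v,x_j)$ and $\beta(j,k)d(x_j,x_k)$. The communication graph $H$ has the objects as its vertices and an edge $jk$ whenever $\beta(j,k)>0$. We restrict only $H$. The network and the client weights $\alpha$ are arbitrary.

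FRANCIS, LOWE and RATLIFF [8] solved the case in which $G$ is a tree. The work closest to ours is that of CHHAJED and LOWE [5] and of TANSEL and YEŞİLKÖKÇEN [16]. The former obtain polynomial algorithms for specially structured $H$ by selecting for each object one of finitely many listed sites. The latter allow arbitrary points of a general network and treat the distance constraints in polynomial time when $H$ is a tree. This is the case $h=0$ of our Theorem 3.

Our reductions pass through disjunctions of difference constraints; see DABROWSKI et al. [6] for the general theory. The use of SUBSET SUM at treewidth two is familiar in that setting, for instance from LINDNER and REISCH [13]. Bounds of the form $n^{\Theta(\log n)}$ are known for the number of breakpoints of a parametric shortest path. The upper bound is due to GUSFIELD [10], and the lower bound to CARSTENSEN [3] and MULMULEY and SHAH [15]; see also [9]. Their threefold recursion suggested the one in Lemma 2. They can multiply the parameter by arbitrary coefficients, whereas a location can only be compared with other locations. The counting of breakpoints in Lemma 5 follows an idea of FOSCHINI, HERSHBERGER and SURI [7]. Lemma 6 runs a parallel computation on unknown parameters, as in MEGIDDO [14].

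We use the recognition problem of [12].

MIN-MAX MULTICENTER WITH MUTUAL COMMUNICATION (MMC)

INSTANCE: A network $G$ with positive integer lengths, nonnegative integer weights $\alpha(v,j)$ and $\beta(j,k)$, and a positive rational $B$, all in binary.

QUESTION: Are there points $x_1,\dots,x_p$ on $G$ with $\alpha(v,j)d(v,x_j)\le B$ and $\beta(j,k)d(x_j,x_k)\le B$ for all $v,j,k$?

The length of the instance is denoted by $N$. Once we have chosen an edge for every object and a route for every constraint, a linear program remains. Therefore MMC belongs to NP. For the same reason the optimal value is a rational number of polynomial length, so our algorithms also find it by binary search.

## 4. COMPLEXITY OF THE LOCATION PROBLEM: LOWER BOUNDS

We reduce from two NP-complete problems.

1\. SUBSET SUM

INSTANCE: Positive integers $a_1,\dots,a_r$ and $S$.

QUESTION: Is $S$ the sum of a subfamily of the $a_i$?

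2\. CLIQUE

INSTANCE: A graph $G'=(V',E')$ without loops and a positive integer $K$.

QUESTION: Does $G'$ have $K$ pairwise adjacent vertices?

Both reductions produce a *system* on a graph $H$, by which we mean the following. Every vertex $y$ has to receive one of finitely many *states* and a real value, also denoted by $y$. Each state restricts the value to a nonempty closed interval with integer or infinite ends. For each edge $yy'$, each pair of states is forbidden, or is free, or imposes a single inequality $y-y'\le c$ or $y'-y\le c$ with $c$ an integer.

**LEMMA 1.** *A system on $H$ can be transformed in polynomial time into an equivalent instance of MMC with communication graph $H$ and all weights in $\{0,1\}$.*

PROOF. Let $H$ have $p$ vertices, let $c_0\ge1$ bound the absolute values of the constants, and put $M=pc_0$. For fixed states we have difference constraints. If they are solvable, shortest-path potentials give a solution in $[-M,M]$. We may therefore give each state $q$ an interval $[l_q,r_q]\subseteq[-M,M]$ and regard a free pair as an inequality with $c=2M$. Put $B=10M$ and build the following network.

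- For each state $q$ take an edge from $\lambda_q$ to $\rho_q$ of length $r_q-l_q$, or a single vertex if $l_q=r_q$. We identify this *segment* with $[l_q,r_q]$.
- For each vertex $y$ of $H$ take two clients $s_y,\bar s_y$. For every state $q$ of $y$, join $s_y$ to $\lambda_q$ and $\bar s_y$ to $\rho_q$ by edges of length $B-(r_q-l_q)$.
- If states $q$ of $y$ and $q'$ of $y'$ impose $y-y'\le c$, join $\lambda_q$ to $\rho_{q'}$ by an edge of length $B-c+l_q-r_{q'}$.
- Join one further vertex to all clients by edges of length $2B$.

Set $\alpha(s_y,y)=\alpha(\bar s_y,y)=1$, set $\beta=1$ on the edges of $H$, and let all other weights be zero.

Every edge other than a segment has length at least $6M>B/2$; call it *long*. All points on the segments of $y$ are within distance $B$ of both $s_y$ and $\bar s_y$, and no point of another segment is. A path of length at most $B$ from $s_y$ can enter a long edge only at $s_y$ or at a vertex $\lambda_q\ne\rho_q$, with $q$ a state of $y$. From $\bar s_y$ it can do so only at $\bar s_y$ or at such a vertex $\rho_q\neq\lambda_q$. No long edge is of both kinds. Hence the client constraints say precisely that object $y$ lies on one of its segments.

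A path of length at most $B$ between a segment $q$ of $y$ and a segment $q'$ of $y'$ uses exactly one long edge. It does not exist if the pair is forbidden. If the pair imposes $y-y'\le c$, the only candidate has length
$$(y-l_q)+(B-c+l_q-r_{q'})+(r_{q'}-y')=B+(y-y'-c).$$
This is at most $B$ exactly when the inequality holds. □

**THEOREM 1.** *MMC is NP-complete even if $H$ is a chain and all weights are $0$ or $1$.*

PROOF. Given an instance of SUBSET SUM, take the chain of $r$ triangles. For $i\ge1$ give $y_i$ the states $q\in\{0,1\}$, and impose
$$y_i-y_{i-1}\le qa_i,\qquad y_{i-1}-y_i'\le0,\qquad y_i'-y_i\le-qa_i .$$
These can be satisfied exactly when $y_i=y_{i-1}+qa_i$. Fix $y_0=0$ and $y_r=S$, and apply Lemma 1. □

In a fan the two inequalities that make up an equation cannot be passed side by side along the path. Instead we store a whole clique in the digits of the value $z$ of the central vertex, and let the path read them. The path can apply increasing maps to a number, measured either from $0$ or from $z$. Halving the distance to $z$ and then doubling the distance to $0$ is a translation by $z$. We shall carry out this translation one block of digits at a time.

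Fix $h\ge1$; the constants in $O(\cdot)$ may depend on $h$. Let $k\ge2$ and $A\ge1$ be integers. For $0\le j\le h$ put
$$\theta_j=4^{-j}/8,\qquad D_j=\{a\in2^j\mathbb Z: |a|\le A\},$$
and take the base $g=3A/\theta_h$. Let $I$ be a set of consecutive positive integers. We use two elementary facts. First,
$$\Big|\sum_{i\in I}a_ig^i+\varepsilon\Big|\le 3Ag^{\max I}=\theta_hg^{\max I+1}\quad\text{if }|a_i|\le A,\ |\varepsilon|\le g^{\min I}.\tag{1}$$
Second, the numbers
$$\sum_{i\in I}a_ig^i+\varepsilon\qquad(2a_i\in\mathbb Z,\ |a_i|\le2A,\ |\varepsilon|\le g^{\min I}/8)\tag{2}$$
are ordered lexicographically, with the most significant digit first and $\varepsilon$ last. Indeed, a leading difference at position $i$ contributes at least $g^i/2$, and the rest at most $g^i(4A/(g-1)+1/4)<g^i/2$. In particular the representation (2) is unique.

A *pattern* on $I$ over $D_j$ is a family of nonempty sets $S_i\subseteq D_j$ ($i\in I$). A number *matches* it if it equals $\sum_{i\in I}a_ig^i$ with $a_i\in S_i$.

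**LEMMA 2.** *Let $1\le j\le h$ and $|I|=k^j$, and let $e$ be an integer with $0\le e\le\theta_jg^{\min I}$. Let $u,v$ be vertices of a system. Suppose that each state of $v$ has a nonempty list of patterns on $I$ over $D_j$, with at most $L$ different patterns in all, where $L\ge2A+1$. One can add a set of vertices, called a reader of level $j$, adjacent only to each other and to $u$ and $v$, such that:*

*(i) given states and values of $u,v$ extend to the reader if and only if $v-u$ is within $e$ of a number matching a pattern on the list of the state of $v$;*

*(ii) the reader induces a graph of bridge-depth at most $j$, which is a path if $j=1$;*

*(iii) the reader has $2^{O(k)}$ vertices, each with at most $L^2$ states, and its constants have absolute value at most $g^{\max I+1}$.*

PROOF. We use induction on $j$. Split $I$ into blocks $I_1,\dots,I_k$ of $k^{j-1}$ consecutive positions, the most significant block first. Put $g_r=g^{\min I_r}$, $g_0=\infty$ and $\theta=\theta_j$.

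*The main path.* The reader is built around a path whose first vertex is adjacent to $v$. The state of each vertex of this path names a pattern $\pi$, and possibly a digit. By forbidding pairs of states we make $\pi$ constant along the path and force it to be on the list of the state of $v$. The path consists of $k$ *runs*, with no inequality between consecutive runs. Within a run, each value must be at least the preceding value plus an *increment*. The increment depends on the state of the preceding vertex and is zero unless stated otherwise.

*Checks.* Let $y$ be an inner vertex of a run and let $o\in\{u,v\}$. We can require $y-o$ to be within a given integer tolerance $e'\le\theta_{j-1}g_r$ of a number matching a pattern on $I_r$ over $D_{j-1}$. The pattern may depend on the state of $y$. For $j>1$ we attach a reader of level $j-1$ to $o$ and $y$.

For $j=1$ the block is a single position $i$, and we let the state of $y$ name a permitted digit $a$. We insert after $y$ a twin $y'$ in the same state and impose
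$$ag^i-e'\le y-o,\qquad y\le y',\qquad y'-o\le ag^i+e'.$$
The run continues from $y'$, with the increment intended for $y$. Raising $y'$ never helps, so we may take $y'=y$ and ignore the twin from now on.

*Moves.* A *move* has a position $i\in I_r$, an origin $o\in\{u,v\}$ and a factor $\mu\in\{\frac12,2\}$. It is a vertex $y$ whose state names a digit $a\in D_{j-1}$ and whose increment is $(\mu-1)ag^i$. We check that $y-o$ is within $\theta_{j-1}g_r$ of a number with digits from $D_{j-1}$ on $I_r$ and with digit $a$ at position $i$.

Fix the values of $u$ and $v$. Call a value of $y$ *admissible* if it passes this check for some $a$. By (2), the digit $a$ is then unique. The map $y\mapsto y+(\mu-1)ag^i$ multiplies one digit of $y-o$ by $\mu$. It preserves the lexicographic order, so it is increasing on the admissible values.

Say that a sequence of moves *takes $t$ to $t'$* if its maps, applied in turn to $t$, meet only admissible values and end with $t'$. Suppose that this holds and that the first vertex of the sequence is required to be at least $t$. Then
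$$\text{the sequence can be satisfied if and only if the vertex after it is at least }t'.\tag{3}$$
For sufficiency, use the successive images of $t$. For necessity, note that every actual value is admissible, and so by induction is at least the corresponding image of $t$.

*Translations.* Let $\mathrm{Half}_r(o)$ consist of one move with origin $o$ and factor $\frac12$ for each position of $I_r$. Define $\mathrm{Double}_r(o)$ likewise with factor $2$. Let $\mathrm{Up}_0$ and $\mathrm{Down}_0$ be empty and put, reading from left to right,
$$\begin{aligned}
\mathrm{Up}_r&=\mathrm{Up}_{r-1}\ \mathrm{Half}_r(v)\ \mathrm{Down}_{r-1}\ \mathrm{Double}_r(u)\ \mathrm{Up}_{r-1},\\
\mathrm{Down}_r&=\mathrm{Down}_{r-1}\ \mathrm{Half}_r(u)\ \mathrm{Up}_{r-1}\ \mathrm{Double}_r(v)\ \mathrm{Down}_{r-1}.
\end{aligned}$$
Suppose that
$$v-u=P_r+\varepsilon_r,\qquad P_r=w_1+\dots+w_r,\qquad|\varepsilon_r|\le\theta g_r,\tag{4}$$
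where each $w_l$ has digits from $D_j$ on $I_l$. We claim that for $|\delta|\le2\theta g_r$ the sequence $\mathrm{Up}_r$ takes $u+\delta$ to $u+P_r+\delta$, and $\mathrm{Down}_r$ takes $u+P_r+\delta$ to $u+\delta$.

This is trivial for $r=0$. Let $r\ge1$. By (1), the numbers $w_r+\varepsilon_r$, $\delta$, $w_r/2+\delta$ and $w_r+\delta$ have absolute value at most $\theta g_{r-1}$. So the claim for $r-1$ applies with each of the last three as offset. Write $P=P_{r-1}$. After subtraction of $u+\delta$, the successive values are
$$\begin{aligned}
\mathrm{Up}_r:&\quad 0\to P\to P+w_r/2\to w_r/2\to w_r\to P+w_r,\\
\mathrm{Down}_r:&\quad P+w_r\to w_r\to w_r/2\to P+w_r/2\to P\to0 .
\end{aligned}$$
For the steps with origin $v$, observe that the entries $P$ and $P+w_r/2$ stand for $v-w_r+(\delta-\varepsilon_r)$ and $v-w_r/2+(\delta-\varepsilon_r)$. All digits met during halving and doubling belong to $D_{j-1}$. The errors $\delta$ and $\delta-\varepsilon_r$ are at most $3\theta g_r\le\theta_{j-1}g_r$ in absolute value. Hence all values are admissible, and the claim follows.

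*Runs.* Put $e_r=\theta g_r$ for $r<k$ and $e_k=e$. Run $r$ consists of, in this order:

- a vertex required to be at least $v-e_r$;
- the sequence $\mathrm{Down}_{r-1}$;
- a vertex $y$ with a check, of tolerance zero, that $y-u$ matches the restriction of $\pi$ to $I_r$;
- the sequence $\mathrm{Up}_{r-1}$;
- a vertex required to be at most $v+e_r$.

Assume (4) for $r-1$, which is no condition if $r=1$, and write $w_r=y-u$. Apply the claim and (3) with $\delta=\varepsilon_{r-1}-e_r$. The part before $y$ can be satisfied exactly when $w_r\ge\varepsilon_{r-1}-e_r$. Apply them again with $\delta=w_r$, as (1) permits. The part after $y$ can be satisfied exactly when $w_r\le\varepsilon_{r-1}+e_r$. Thus run $r$ can be satisfied if and only if some $w_r$ matching $\pi$ on $I_r$ has $|\varepsilon_{r-1}-w_r|\le e_r$.

If all runs are satisfied, we obtain (4) successively for $r=1,\dots,k$, with $|\varepsilon_k|\le e$. Conversely, let $v-u$ be within $e$ of a number $w_1+\dots+w_k$ matching $\pi$. Then (1) gives $|v-u-P_r|\le e_r$ for all $r$, so all runs can be satisfied. This proves (i). By construction no edge carries more than one inequality for a given pair of states.

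Each reader of level $j-1$ is attached to only one vertex of the main path. The path is therefore a tree of bridges in the graph induced by the new vertices, which gives (ii). The sequences $\mathrm{Up}_r$ and $\mathrm{Down}_r$ have $(3^r-1)k^{j-1}$ moves each. A vertex of the main path has at most $L(2A+1)$ states, and its check involves at most $L$ patterns. This gives (iii). □

**THEOREM 2.** *Assume ETH and fix $h\ge1$. For no computable $\psi$ can MMC be solved in time $\psi(p)N^{o(\log^hp)}$ on the instances with $\mathrm{bd}(H)\le h+1$ and weights in $\{0,1\}$. For $h=1$ this holds even if $H$ is a fan.*

PROOF. Take an instance of CLIQUE with $K\ge2$ and $E'\neq\emptyset$. By adding vertices adjacent to all others we may assume that $K=k^h$; this multiplies $K$ by at most $2^h$. Let $V'=\{1,\dots,n\}$, $A=2^hn$ and $I=\{1,\dots,K\}$.

Take a vertex $z$ with one state. For each pair $i<i'$ in $I$, attach a reader of level $h$ with $v=z$ and $e=0$. Its list has one pattern for each ordered pair $(a,a')$ of adjacent vertices of $G'$. In this pattern $S_i=\{2^ha\}$, $S_{i'}=\{2^ha'\}$, and all other sets are $D_h$. For $u$ we take the constant $0$. No vertex is needed for it, since an inequality with $u$ becomes the interval of a state.

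The representation (2) is unique. Hence the system is solvable exactly when there is a number $z=2^h\sum_ia_ig^i$ with $a_1,\dots,a_K$ pairwise adjacent in $G'$. Deleting $z$ leaves the readers, so the bridge-depth is at most $h+1$. For $h=1$ the readers are paths, and we complete the graph to a fan by edges on which all pairs of states are free.

Lemma 1 gives an instance of MMC with $K\le p\le2^{O(k)}$. Its length and the time to construct it are $2^{O(k)}n^{O(1)}$. Since $\log^hp=O(K)$, an algorithm as in the statement would solve CLIQUE in time $\psi'(K)n^{o(K)}$ with $\psi'$ computable. This contradicts ETH by [4]. □

The binary encoding is essential in Theorems 1 and 2. With weights in $\{0,1\}$ and integer $B$, the linear programs of Section 3 have at most two coefficients $\pm1$ per row, so their vertices are half-integral. At bounded treewidth, dynamic programming over the half-integral points then takes time polynomial in $N$ and the total edge length.

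## 5. COMPLEXITY OF THE LOCATION PROBLEM: UPPER BOUNDS

Write every constraint as an upper bound on a distance, and scale so that all data are integers. Lay out the edges of $G$ as disjoint closed intervals of the real line, with union $\Omega$. A location is now a number in $\Omega$; a vertex has one such number for each incident edge. On each edge, the distance to a vertex $a$ is the minimum of two functions $\pm x+c$. Moreover, $d(x,y)\le b$ holds if and only if
$$x,y\text{ lie in one edge and }|x-y|\le b,\quad\text{or}\quad d(x,a)+d(a,y)\le b\text{ for some }a\in V.\tag{5}$$

A *test* is a nonconstant function $\pm x\pm y+c$, where the variables $x,y$ may coincide. A finite set $\Lambda$ of tests divides space into *cells*, one for each vector of signs in $\{-,0,+\}$ that occurs. We say that $\Lambda$ *describes* a set $R$ if $R$ is a union of cells. A *description* of $R$ consists of $\Lambda$ and the list of the sign vectors of these cells, and its *size* is $|\Lambda|$. Every distance constraint has a description of size $N^{O(1)}$. For a bounded number of variables there are polynomially many cells, which can be listed, with a point in each, by linear programming. Descriptions of unions and intersections can then be computed in polynomial time. The next lemma, a form of Fourier–Motzkin elimination, does the same for projections.

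**LEMMA 3.** *For a set $\Lambda$ of tests and a variable $y$ there is a set $\Lambda^y$ of at most $|\Lambda|^2$ tests in the other variables, whose signs determine which sign vectors of $\Lambda$ occur as $y$ varies. In particular, $\Lambda^y$ describes the projection along $y$ of every set described by $\Lambda$.*

PROOF. A test containing $y$ has a root $y=\pm x+c$ or $y=c$. The difference of two roots is a constant, a test, or half a test. Take the tests arising in this way, together with the tests of $\Lambda$ that do not contain $y$. Their signs determine the order of the roots, including ties. □

An elimination keeps the constants integral and at most triples the largest of them. All numbers in our algorithms will therefore have length $N^{O(1)}$. The number of tests, however, may be squared at each step. The next two lemmas allow us to undo this growth.

**LEMMA 4.** *If $R\subseteq\mathbb R^2$ is described by a set $\Lambda^*$ of $Q$ tests, then every inclusion-minimal set $\Lambda$ of tests describing $R$ has at most $2Q^2$ elements.*

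PROOF. Regard the tests as lines. They have four directions, so it suffices to show that every $\lambda\in\Lambda$ belongs to $\Lambda^*$ or contains a crossing point of two lines of $\Lambda^*$. Suppose that $\lambda$ does neither. By minimality, membership of $R$ is not constant on some cell $\Gamma$ of $\Lambda\setminus\{\lambda\}$. The line $\lambda$ cuts $\Gamma$ into three cells of $\Lambda$. So membership varies within $\Gamma$ arbitrarily near every point of $\Gamma\cap\lambda$.

If $\Gamma$ is two-dimensional, one of these points lies on no line of $\Lambda^*$, which is impossible. Hence $\Gamma$ is an open part of a line, and $\Gamma\cap\lambda$ is a point $w$. Some $\lambda^*\in\Lambda^*$ must cross $\Gamma$ at $w$, and it is the only line of $\Lambda^*$ through $w$. Membership is not the same on all three cells of $\Lambda^*$ around $w$, so it varies near every point of $\lambda^*$ close to $w$. This forces $\lambda^*\in\Lambda$. Then a line of $\Lambda\setminus\{\lambda\}$ crosses the cell $\Gamma$, a contradiction. □

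A *tree problem* consists of a subtree $T$ of $H$, the distance constraints on its edges, and a closed set $F_w\subseteq\Omega$ of permitted locations for each object $w$ of $T$.

**LEMMA 5.** *Suppose that each $F_w$ is a union of at most $s$ closed intervals with arbitrary real ends. For any one or two objects, the set of their placements that extend to a solution of the tree problem has a description of size $(s+N)^{O(1)}$.*

PROOF. The points within a given distance of a union of $t$ intervals form at most $t+2m$ intervals: one around each given interval and one at each end of each edge. Under intersection the numbers of intervals at most add up. We can therefore delete leaves other than the chosen objects, each time shrinking the set of the neighbour. What remains is a path of objects $0,\dots,r$ with constraints $d(x_{i-1},x_i)\le b_i$ and sets $F_i$ of at most $p(s+2m)$ intervals. Below, "polynomial" means $(s+N)^{O(1)}$.

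For $i\le j$ let $J_{ij}$ be the set of pairs $(x_i,x_j)$ that extend to points $x_l\in F_l$ ($i\le l\le j$) in a single edge, with $|x_{l-1}-x_l|\le b_l$ for $i<l\le j$. Choose in this edge one interval of each $F_l$, and regard $x_i$ and $x_j$ as further intervals for $i$ and $j$. The resulting difference constraints are solvable exactly when any two intervals, for $l\le l'$, are at most $b_{l+1}+\dots+b_{l'}$ apart. So $J_{ij}$ is described by polynomially many tests. They compare $x_i-x_j$ with $\pm(b_{i+1}+\dots+b_j)$, or compare $x_i$ or $x_j$ with the end of an interval plus or minus a sum of consecutive bounds.

Form an acyclic digraph with nodes $(i,a)$, where $1\le i\le r$ and $a\in V$. Such a node stands for a route from $x_{i-1}$ to $x_i$ through $a$. For $i<j$, the arc from $(i,a)$ to $(j,a')$ carries the nondecreasing function
$$\varphi(\tau)=\min\{d(x_{j-1},a'):(x_i,x_{j-1})\in J_{i,j-1},\ \tau+d(a,x_i)\le b_i\},$$
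where $\min\emptyset=\varphi(\infty)=\infty$. By Lemma 3 its epigraph has a polynomial description. Hence $\varphi$ has polynomially many breakpoints, among which we count $\infty$. Between consecutive breakpoints it is a constant, possibly $\infty$, or has the form $\tau+c$.

For nodes $\sigma,\nu$ let $\Phi_{\sigma\nu}$ be the minimum, over all paths from $\sigma$ to $\nu$, of the composition of the arc functions. It is nondecreasing, and $\Phi_{\sigma\sigma}(\tau)=\tau$. Fix $\sigma$. For each node $\nu$ and each breakpoint $t$ of an arc leaving $\nu$, the sets $\{\Phi_{\sigma\nu}<t\}$ and $\{\Phi_{\sigma\nu}\le t\}$ are initial parts of the real line. Their ends cut the line into polynomially many points and open intervals. On such an interval every arc is evaluated at one breakpoint or between two consecutive ones, so it returns a constant or adds a constant. By induction along the digraph, $\Phi_{\sigma\nu}(\tau)=\min(\tau+c,c')$ there, with $c,c'\in\mathbb R\cup\{\infty\}$. Thus the epigraph of $\Phi_{\sigma\nu}$ has a polynomial description.

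Now apply (5), and consider the first and the last constraint that are routed through a vertex. A pair $(x_0,x_r)$ extends to a solution if and only if it belongs to $J_{0r}$, or there are nodes $\sigma=(i,a)$, $\nu=(j,a')$ and numbers $x_{i-1},x_j,\tau,\tau'$ with
$$(x_0,x_{i-1})\in J_{0,i-1},\quad d(x_{i-1},a)\le\tau,\quad\Phi_{\sigma\nu}(\tau)\le\tau',\quad\tau'+d(a',x_j)\le b_j,\quad(x_j,x_r)\in J_{jr}.$$
There are polynomially many pairs $\sigma,\nu$, and each needs four applications of Lemma 3. □

**LEMMA 6.** *Fix $\kappa$. Suppose that the closed sets $F_w(z)$ of a tree problem depend on $z\in\mathbb R^\kappa$, and that each set $\{(x,z):x\in F_w(z)\}$ is given by a description of size at most $s$. A description of the set of $z$ for which the problem is solvable can be computed in time $(s+N)^{O(\log p)}$. If $\kappa=0$, solvability can be decided, and the description in Lemma 5 computed, in time $(s+N)^{O(1)}$.*

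PROOF. For a single object use Lemma 3. Otherwise take a top tree of $T$. For a cluster $C$ let $R_C(z)$ be the set of placements of its boundary that extend to a solution on $C$. By Lemmas 4 and 5 there is a number $Q=(s+N)^{O(1)}$, which we take to be at least $s+N$, such that every inclusion-minimal description of every $R_C(z)$ has size at most $Q$. Here a set in fewer than two variables is regarded as a cylinder in the plane.

We treat the clusters in rounds, by increasing height, and maintain a partition of $\mathbb R^\kappa$ into convex *regions*. Initially there is one region. For every region and every treated cluster $C$ we keep at most $Q$ tests in $z$ and the boundary variables. With them we keep a list of sign vectors that gives $R_C(z)$ for all $z$ in the region.

Consider a region and a cluster $C$ of the current round. Intersect the sets kept for its children, or the given constraints if $C$ is an edge, and eliminate the variables outside its boundary. At most three objects are involved. We obtain a set $\Lambda_C$ of $Q^{O(1)}$ tests, with a list that is correct throughout the region. Eliminating the boundary variables as well gives $Q^{O(1)}$ tests in $z$ alone. Subdivide the region by the signs of these tests, for all clusters of the round together. This produces $Q^{O(1)}$ new regions.

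By Lemma 3, the same sign vectors of $\Lambda_C$ occur for every $z$ in a new region. Delete tests from $\Lambda_C$ as long as those remaining distinguish, among these vectors, the listed ones from the others. For every $z$ in the new region the result is an inclusion-minimal description of $R_C(z)$. Its size is therefore at most $Q$, as required.

After $O(\log p)$ rounds there are $Q^{O(\log p)}$ regions, and solvability is constant on each. The tests used in all the subdivisions describe the required set. If $\kappa=0$ there is only one region throughout, and we prescribe the chosen objects as the boundary of $T$. □

**THEOREM 3.** *For fixed $h\ge0$, MMC can be solved in time $N^{O(\log^hp)}$ on the instances with $\mathrm{bd}(H)\le h+1$.*

PROOF. Let $X$ be a connected set of objects, and let $Z$ be the set of its neighbours outside $X$. Let $R_X\subseteq\Omega^Z$ consist of the placements of $Z$ that extend to $X$ so that all constraints involving an object of $X$ hold. This set is compact. We compute a description of it recursively, starting with the components of $H$, for which $Z=\emptyset$.

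Choose a tree of bridges $T$ of $H[X]$ whose deletion lowers the bridge-depth. No edge of $T$ lies on a cycle of $H[X]$. Hence $T$ is an induced subgraph, and each component $Y$ of $H[X]-V(T)$ is attached to exactly one vertex $w$ of $T$. The neighbours of $Y$ lie in $Z\cup\{w\}$. Compute $R_Y$ for every such $Y$. For $z\in\Omega^Z$ let $F_w(z)$ be the set of locations of $w$ that satisfy its client constraints, its constraints with $Z$, and the relations $R_Y$ of the components attached to it. For other $z$ let $F_w(z)$ be empty. Then $z\in R_X$ exactly when this tree problem is solvable, and Lemma 6 applies.

At most $p$ sets $X$ occur. The depth $i$ of the recursion runs from $0$ to at most $h$, and at depth $i$ we have $|Z|\le i$. Each positive depth multiplies the exponent of $N$ by $O(\log p)$. At depth $0$ we have $\kappa=0$, and the exponent is multiplied by a constant. □

**THEOREM 4.** *For fixed $h$ and $f$, MMC can be solved in polynomial time on the instances in which $\mathrm{bd}(H)\le h+1$ and $H$ has no fan of order $f$ as a minor.*

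PROOF. We show that each step of the preceding recursion now takes time polynomial in $N$ and the sizes of the descriptions of the $R_Y$. This is known for $Z=\emptyset$, so let $Z\ne\emptyset$. Call a vertex of $T$ *marked* if it, or a component attached to it, has a neighbour in $Z$. For an unmarked $w$ the set $F_w$ does not depend on $z\in\Omega^Z$. Let $T^*$ be the smallest subtree containing the marked vertices. Call a vertex *special* if it is marked or has degree at least three in $T^*$.

A path of $T^*$ contains fewer than $f|Z|$ special vertices. To see this, connect each of them to $Z$. A marked vertex is connected directly or through an attached component. From an unmarked special vertex we first follow a branch of $T^*$ away from the path to a marked vertex. These connections are disjoint outside $Z$. If $f$ of them ended in the same vertex, we would have a fan of order $f$ as a minor.

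Cut $T$ into pieces at its special vertices. Every piece contains one or two special vertices, and its other vertices are unmarked. Apply Lemma 6 with $\kappa=0$ to the piece, permitting all of $\Omega$ for its special vertices. This gives in polynomial time a description of the relation that the piece imposes on them.

What remains is a tree on the special vertices, of height less than $f|Z|\le fh$. Working up from its leaves, compute for each special $w$ a description of the pairs $(x_w,z)$ for which $x_w\in F_w(z)$ and the part below $w$ is solvable. This takes one elimination for each child and some intersections, in at most $|Z|+2$ variables. Each level increases the size polynomially, and the number of levels is bounded. A last elimination gives $R_X$. □

**THEOREM 5.** *Let $\mathcal C$ be a minor-closed class of graphs, and consider MMC on the instances with $H\in\mathcal C$.*

*(a) If $\mathcal C$ contains all chains, the problem is NP-complete.*

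*(b) If $\mathcal C$ omits a chain and contains all fans, the problem is solvable in quasi-polynomial time. Under ETH it is neither solvable in polynomial time nor NP-complete.*

*(c) If $\mathcal C$ omits a chain and a fan, the problem is solvable in polynomial time.*

PROOF. Part (a) follows from Theorem 1. In the other cases $\mathcal C$ has bounded bridge-depth by Section 2. Part (b) then follows from Theorem 3 and the case $h=1$ of Theorem 2, and part (c) from Theorem 4. □
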